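\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\Sig}{\Sigma}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{assm}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Bounding the Error in Symmetry Learning\\ Using Eigenvalue Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
One way to learn a reflection symmetry from data is to look for the covariance eigenvectors along which the mean vanishes. The main theorem of Hagemeyer's paper on this method bounds the error in the estimated components of the mean. In this paper we give a self-contained proof of that theorem in a few lines. We expand the true eigenvectors in the estimated eigenbasis, so that a single classical inequality both pairs the two sets of eigenvectors and shows that the pairs are close. The pigeonhole principle takes the place of the min--max theorem and Weyl's inequality, which the standard argument uses for the pairing. The proof also removes the factor $d+1$ from the original bound, and it works under a weaker hypothesis on the covariance error.
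\end{abstract}

\section{Introduction}
A symmetry leaves traces in the moments of a distribution. For example, if a population of photographs looks the same in a mirror, then the average photograph is its own mirror image. If the covariance eigenvalues are distinct, the mirror also fixes or reverses each principal axis, and the mean has no component along the reversed ones. Hagemeyer \cite{Hag} turns this into a method for learning symmetries. Theorem 1 of that paper, from which its consistency results follow, bounds the error in these components when both the mean and the axes are estimated.

A proof of such a bound has two jobs. It must pair the estimated eigenvectors one-to-one with the true ones, and it must show that paired vectors are close. Earlier work offers three approaches:

\begin{enumerate}
\item Expanding an estimated eigenvector in the true eigenbasis, as in \cite[Section 5.3]{Hag}. A case analysis finds a nearby true eigenvalue, a second estimate bounds the angle, and a final chain of inequalities adds up the errors of all $d$ eigenvectors. That argument does not check that different estimated eigenvectors receive different partners.
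\item Pairing the eigenvalues by Weyl's inequality, a consequence of the min--max theorem \cite[Chapter 4]{HJ}, and then applying the $\sin\theta$ theorem of Davis and Kahan \cite{DK}. This is the standard method in statistics; see \cite{YWS}, and see \cite{CCFH} for a recent use of Weyl's inequality in estimating reflections. Followed by Cauchy--Schwarz, it is the simplest complete route to the theorem that we know of in the literature.
\item Using residuals: an approximate eigenvector has most of its weight on nearby eigenvalues. This is classical in numerical analysis \cite{Wil, Par} and in the theory of quasimodes \cite{VL}; see \cite[Lemma 2.1]{IKP} for a recent statement. To obtain a single eigenvector, one typically adds the hypothesis that only one eigenvalue is nearby, as in \cite[Lemma 2.40]{GSV}.
\end{enumerate}

Our proof is closest to approach 3. We regard each \textit{true} eigenvector as an approximate eigenvector of the \textit{estimated} covariance. This puts an estimated eigenvalue in each of $d$ disjoint intervals, which leaves no room for a second one in any of them, and so the extra hypothesis comes for free. Neither ingredient is new: inequality (\ref{key}) below is the usual residual estimate, and counting eigenvalues in disjoint intervals is a familiar device in numerical analysis. Our contribution is to arrange them so that one estimate does both jobs. The proof is in Section \ref{main}, and it uses only the spectral theorem and Cauchy--Schwarz.

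\section{Basic Definitions}
We begin by fixing the setting of \cite{Hag}. Let $\mu$ and $\Sig$ be the mean and covariance of a distribution on $\R^d$, and let $v_1, \dots, v_d$ be an orthonormal basis with $\Sig v_i = \la_i v_i$. Let $\hat{\mu}$ and $\hat{\Sig}$ be estimates of $\mu$ and $\Sig$. As usual for a covariance estimate, we take $\hat{\Sig}$ to be symmetric, although subsection \ref{nonsym} shows that this can be dropped. Write $\mu_i = \lan \mu, v_i \ran$ and $\tilde{\mu}_i = \lan \hat{\mu}, v_i \ran$. The hypotheses of the original theorem are the following.

\begin{assm}
\label{bounds}
There are positive numbers $\ep_{1i}$, $\ep_2$ and $\delta$ such that
\begin{align}
\label{mu_bound}
\lvert \tilde{\mu}_i - \mu_i \rvert &< \ep_{1i} \quad \text{for all } i, \\
\label{sig_bound}
\lVert \hat{\Sig} - \Sig \rVert_{op} &< \ep_2 < \delta, \\
\label{la_bound}
\lvert \la_i - \la_j \rvert &\geq 2\delta \quad \text{for all } i \neq j.
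\end{align}
\end{assm}

Next we need to say which estimated eigenvector is meant to estimate $v_k$.

\begin{defn}
The $k$th \textbf{window} is the open interval $W_k = (\la_k - \delta, \la_k + \delta)$. The eigenvalues $\hat{\la}_k$ and unit eigenvectors $\hat{v}_k$ of $\hat{\Sig}$ are \textbf{matched} if they are labeled and signed so that $\hat{\la}_k \in W_k$ and $\lan \hat{v}_k, v_k \ran \geq 0$ for all $k$. In that case we set $\hat{\mu}_k = \lan \hat{\mu}, \hat{v}_k \ran$.
\end{defn}

The windows are disjoint by (\ref{la_bound}), so matching lists the two spectra in the same order. This is the labeling used in \cite{Hag}, and we will prove that it exists.

Note: the sign convention is implicit in \cite{Hag}, and it cannot be omitted. If $\hat{\Sig} = \Sig$, $\hat{\mu} = \mu = v_k$ and $\hat{v}_k = -v_k$, then the error is $2$ even though both estimates are exact.

\section{Error Bounds in Samples}
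\label{main}

\subsection{Matching the Eigenvectors}

\begin{prop}
\label{match}
Under Assumption \ref{bounds}, each window contains exactly one eigenvalue of $\hat{\Sig}$, counted with multiplicity, and the matched eigenvectors satisfy $\lan \hat{v}_k, v_k \ran > \sqrt{1 - \ep_2^2/\delta^2}$.
\end{prop}
\begin{proof}
Take an orthonormal basis with $\hat{\Sig}\hat{v}_j = \hat{\la}_j \hat{v}_j$. In this basis, the vector $(\hat{\Sig} - \Sig)v_k = (\hat{\Sig} - \la_k I)v_k$ has coordinates $(\hat{\la}_j - \la_k)\lan \hat{v}_j, v_k \ran$. Therefore, for every $k$,
\begin{equation}
\label{key}
\sum_{j :\, \hat{\la}_j \notin W_k} \lan \hat{v}_j, v_k \ran^2
\;\leq\; \frac{\lVert (\hat{\Sig} - \Sig) v_k \rVert_2^2}{\delta^2}
\;<\; \frac{\ep_2^2}{\delta^2} \;<\; 1.
\end{equation}
The sum over all $j$ is $1$, so $W_k$ contains some $\hat{\la}_j$. There are $d$ disjoint windows and $d$ eigenvalues, so each window contains exactly one. After matching, the left side of (\ref{key}) is $1 - \lan \hat{v}_k, v_k \ran^2$, which gives the bound.
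\end{proof}

\subsection{Projecting the Mean}
Only the $k$th pair of eigenvectors is involved in $\hat{\mu}_k - \mu_k$, so we can pass directly to the theorem.

\begin{thm}
\label{thm}
Under Assumption \ref{bounds}, for every $k$,
\begin{equation}
\label{result}
\lvert \hat{\mu}_k - \mu_k \rvert < \ep_{1k} + \sqrt{2}\, \lVert \hat{\mu} \rVert_2 \sqrt{1 - \sqrt{1 - \frac{\ep_2^2}{\delta^2}}}.
\end{equation}
\end{thm}
\begin{proof}
We have $\hat{\mu}_k - \mu_k = (\tilde{\mu}_k - \mu_k) + \lan \hat{\mu}, \hat{v}_k - v_k \ran$. By (\ref{mu_bound}) and Cauchy--Schwarz,
\begin{equation}
\label{cs}
\lvert \hat{\mu}_k - \mu_k \rvert < \ep_{1k} + \lVert \hat{\mu} \rVert_2 \lVert \hat{v}_k - v_k \rVert_2 = \ep_{1k} + \lVert \hat{\mu} \rVert_2 \sqrt{2 - 2\lan \hat{v}_k, v_k \ran}.
\end{equation}
Now apply Proposition \ref{match}.
\end{proof}

Theorem 1 of \cite{Hag} is inequality (\ref{result}) with the larger constant $\sqrt{2}(d+1)$ in place of $\sqrt{2}$, so this completes its proof.

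\begin{remark}
Written out in full, approach 2 has four steps: the min--max theorem, Weyl's inequality, a residual estimate like (\ref{key}) to prove the $\sin\theta$ bound, and (\ref{cs}). We keep the last two and replace the first two with one sentence of counting. Compared with approach 1, we drop the case analysis and the sum over all eigenvectors, and we obtain the one-to-one pairing. The direction of the expansion is what allows this. Expanding $\hat{v}_j$ in the true basis gives intervals centered at the $\hat{\la}_j$, and those may overlap.
\end{remark}

\section{Extending the Bounds}
The results of this section are not used above. They show what else comes out of the same kind of calculation.

\subsection{Direction-Dependent Bounds}
It is pointed out in \cite[Section 5.4]{Hag} that the covariance term in the bound is the same for every $k$, which makes it unhelpful for ranking eigenvectors. Our proof only looks at $\hat{\Sig} - \Sig$ in one direction at a time, so it gives a bound that does depend on $k$.

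\begin{coro}
Assume (\ref{mu_bound}). In place of (\ref{sig_bound}) and (\ref{la_bound}), assume that the windows $W_k = (\la_k - \delta_k, \la_k + \delta_k)$ are disjoint and that $\lVert (\hat{\Sig} - \Sig) v_k \rVert_2 < \ep_{2k} < \delta_k$ for all $k$. Then Proposition \ref{match} and Theorem \ref{thm} hold with $\ep_{2k}/\delta_k$ in place of $\ep_2/\delta$.
\end{coro}
\begin{proof}
Write $\ep_{2k}$ and $\delta_k$ in (\ref{key}). The rest is unchanged.
\end{proof}

This covers cases where Weyl's inequality does not supply the matching. For example, let $\Sig = \mathrm{diag}(2, 4, \dots, 2d)$ and $\delta_k = 1$, and let every entry of $\hat{\Sig} - \Sig$ be $1/(2\sqrt{d})$. Then $\lVert (\hat{\Sig} - \Sig) v_k \rVert_2 = 1/2$, so the corollary applies in every dimension, while $\lVert \hat{\Sig} - \Sig \rVert_{op} = \sqrt{d}/2$ is unbounded.

\subsection{Non-Symmetric Estimators}
\label{nonsym}
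The paper \cite{Hag} works with real eigenvectors of $\hat{\Sig}$ without explicitly requiring $\hat{\Sig}$ to be symmetric. For completeness we treat the general case too, using the standard deformation argument from the theory of eigenvalue inclusion regions (cf.\ \cite{BF}).

\begin{prop}
Under Assumption \ref{bounds}, Proposition \ref{match} and Theorem \ref{thm} hold for any real matrix $\hat{\Sig}$.
\end{prop}
\begin{proof}
Let $x$ be an endpoint of $W_k$. Then $\lVert (\Sig - xI)u \rVert_2 \geq \delta \lVert u \rVert_2$ for all $u$, so $\Sig - xI + t(\hat{\Sig} - \Sig)$ is invertible for $0 \leq t \leq 1$. Hence $\det(\hat{\Sig} - xI)$ has the same sign as $\prod_i (\la_i - x)$, and this sign differs at the two endpoints. So each window contains an eigenvalue of $\hat{\Sig}$, and by counting it contains exactly one. Expanding the matched vector $\hat{v}_k$ in the basis $v_i$ gives
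\[
\delta^2 \left(1 - \lan \hat{v}_k, v_k \ran^2\right) \leq \lVert (\Sig - \hat{\la}_k I)\hat{v}_k \rVert_2^2 = \lVert (\Sig - \hat{\Sig})\hat{v}_k \rVert_2^2 < \ep_2^2,
\]
and (\ref{cs}) applies as before.
\end{proof}

\subsection{The Optimal Angle}
Keeping track of where $\hat{\la}_k$ lies in its window removes the factor $\sqrt{2}$ as well. The angle bound below is the one-vector case of the $\sin 2\theta$ theorem of \cite{DK}, and it is known to be sharp \cite[Remark 2.9]{See}. In \cite{See} a continuity argument rules out angles above $\pi/4$. For one vector we can bound $\cos 2\theta$ directly.

\begin{prop}
Under Assumption \ref{bounds}, the angle $\theta$ between the matched vectors $\hat{v}_k$ and $v_k$ satisfies $\cos 2\theta > \sqrt{1 - \ep_2^2/\delta^2}$, and (\ref{result}) holds without the factor $\sqrt{2}$.
\end{prop}
\begin{proof}
Write $\lvert \hat{\la}_k - \la_k \rvert = \delta - s$ with $s > 0$. By (\ref{la_bound}), every other $\la_i$ is at distance at least $\delta + s$ from $\hat{\la}_k$. Expanding $\hat{v}_k$ in the basis $v_i$, we get
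\[
\ep_2^2 > \lVert (\Sig - \hat{\la}_k I)\hat{v}_k \rVert_2^2 \geq (\delta - s)^2 \cos^2\theta + (\delta + s)^2 \sin^2\theta = \delta^2 + s^2 - 2\delta s \cos 2\theta.
\]
Thus $2\delta s \cos 2\theta > s^2 + (\delta^2 - \ep_2^2) \geq 2s\sqrt{\delta^2 - \ep_2^2}$, which is the first claim. For the second, use $2 - 2\cos\theta \leq 2 - 2\cos^2\theta = 1 - \cos 2\theta$ in (\ref{cs}).
\end{proof}

\section{Further Directions}

\subsection{Repeated Eigenvalues}
The count in Proposition \ref{match} needs as many windows as dimensions. Orthogonal symmetries of order greater than $2$ force repeated eigenvalues, so a version for them would have to match whole eigenspaces and count their dimensions.

\subsection{Other Ranking Statistics}
Proposition \ref{match} does not involve the mean, so it is equally available for the median and sign statistics of \cite{Hag}. These statistics are not linear in the direction of projection, and a replacement for (\ref{cs}) would need some regularity of the projected distributions.

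\end{document}
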